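# Dynamic versus Fixed Client Sampling in Federated Learning: Sharp Bounds on Dynamic Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

A client sampling distribution that moves during training can have smaller variance than any fixed one. Zhao et al. (2025) formalized this idea through the *dynamic heterogeneity* and showed that it never exceeds the heterogeneity of the best fixed distribution. We ask how large the gain can be, measured in the resulting bound on the second moment of the gradient estimate, and determine the answer up to absolute constants. Consider $M$ clients in dimension $d\ge2$, one client per round, and an average movement of $\rho\le1$ per round. The largest gain is of order $1+\rho M$ for smooth losses, $1+\min\{(\rho^2M)^{1/3},\sqrt{\rho d/\log d}\}$ for convex losses, and $1+(\rho^2\min\{M,d\})^{1/4}$ for logistic regression. The last two rates are the ends of a hierarchy: for convex sample losses that depend on $k\ge2$ linear forms, the exponent of $d$ is $\frac12-\frac1{2k}$. We give matching bounds for every $k$ and every number of clients per round.

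**Keywords:** federated learning, client sampling, heterogeneity, importance sampling, convex geometry

## 1 Introduction

In federated learning (FL), a server minimizes an average of client objectives,

$$
F(w)=\frac1M\sum_{m=1}^M F_m(w),\qquad w\in\mathbb R^d,
$$

while contacting only $K$ clients per round. In round $t$ it draws a sample $S^t$ with replacement from a distribution $p^t$ and forms the unbiased estimate

$$
g^t=\frac1K\sum_{m\in S^t}\frac{\nabla F_m(w^t)}{Mp^t_m}.
$$

Standard convergence guarantees depend on the sampling rule through the worst-case variance of this estimate.

Zhao et al. (2025) distinguish three such variances. Uniform sampling gives $\zeta^2_{\rm unif}$, the best fixed distribution gives $\zeta^2_{\rm fix}$, and a distribution that may move a total distance $\beta$ over $T$ rounds gives the dynamic heterogeneity $\zeta_T^2(\alpha,\beta)$. They state their convergence rates in terms of the last quantity and prove that

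$$
\zeta_T^2(\alpha,\beta)\le\zeta^2_{\rm fix}(\alpha)\le\zeta^2_{\rm unif}.
$$

The second inequality is the familiar benefit of importance sampling. The first is the case for a non-stationary sampler, and its size has, to our knowledge, not been studied. We ask: *how much heterogeneity can a moving distribution remove that no fixed distribution can?*

The elementary upper bound is a factor of $M$. It is attained when clients take turns having the only nonzero gradient. Convexity limits such behavior, since a convex client with a large gradient at one point keeps a large gradient along a whole ray. We show that this reduces the factor to $\min\{M^{1/3},\sqrt{d/\log d}\}$, and to $\min\{M,d\}^{1/4}$ for generalized linear models. Both factors are attained. We also determine how they depend on $\beta$, on $K$, and on the number of linear forms that enter each sample loss.

### 1.1 Notation

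We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_m$ for a standard basis vector, $\mathcal P_{M-1}$ for the probability simplex, and $p^{\rm unif}$ for the uniform distribution. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, and $C,C_0,C_1,\dots$ are absolute constants. In particular, none of them depends on $k$.

### 1.2 Organization of the Paper

Section 2 reviews earlier work. Section 3 defines the gain, and Section 4 states the main results. Section 5 presents the two inequalities behind the upper bounds, and Section 6 concludes. Complete proofs are in Appendices A and B.

## 2 Related Work

Our question connects importance sampling, online learning, and convex geometry.

For importance sampling, Needell et al. (2014) and Zhao and Zhang (2015) analyzed fixed distributions based on Lipschitz constants. At a given iterate, the optimal distribution is proportional to the gradient norms, and Chen et al. (2022) developed its analogue for FL. Stich et al. (2017) observed that this rule can improve the SGD bound over uniform sampling by a factor as large as the number of summands. Zhao, Lyu and Kolar (2023) discussed which kinds of heterogeneity favor adaptive sampling. These works do not determine the gap to the *best* fixed distribution.

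For online learning, Borsos et al. (2018) compete with a fixed distribution, while El Hanchi and Stephens (2020) and Zhao et al. (2025) compete with moving ones. Their regret bounds measure the cost of learning a benchmark. We study the distance between the benchmarks themselves.

In convex geometry, Brugger et al. (2017) and Grundbacher (2025) compare the radii of convex bodies with the radius of their Minkowski sum. Applied to the gradient ranges of the clients, such comparisons lose a factor of order $\sqrt{\min\{M,d\}}$. We improve on this by also using the norms of the individual gradients at a common point. Our general convex construction borrows the idea of hiding a spike behind a ball, which underlies the $\sqrt{d/\log d}$ threshold for approximating diameters (Brieden et al., 2001). Finally, exchanging $\min_p$ and $\sup_w$ is a change-of-density problem. For linear maps on a Euclidean ball, the little Grothendieck theorem bounds its cost by a constant (Pisier, 2012). Our lower bounds show that no such theorem holds for the gradient maps of logistic regression.

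## 3 The Gain of Dynamic Sampling

Throughout, $M,T\ge2$ and $d,K\ge1$ are integers, $0<\alpha\le1/2$, $\beta\ge0$, and

$$
\rho=\min\{1,\beta/T\}.
$$

Our first assumption is the setting of Zhao et al. (2025), with arbitrary constants.

**Assumption 1.** Each $F_m$ is an average of finitely many sample losses. Each sample loss is bounded below and has a bounded, Lipschitz gradient. Some $F_m$ is nonconstant.

The second assumption has a parameter $k\in\{1,2,\dots,\infty\}$.

**Assumption 2 (rank $k$).** Each sample loss is convex and depends on $w$ through at most $k$ linear forms, which may vary with the sample.

Logistic regression has rank one. Rank $\infty$ requires only convexity.

Let $\mathcal A=\mathcal P_{M-1}\cap[\alpha/M,\infty)^M$ and

$$
U(p,w)=\frac1{M^2}\sum_{m=1}^M\frac{\|\nabla F_m(w)\|^2}{p_m},\qquad V(p,w)=U(p,w)-\|\nabla F(w)\|^2 .
$$

Following Zhao et al. (2025), define

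$$
\zeta^2_{\rm fix}=\min_{p\in\mathcal A}\sup_{w\in\mathbb R^d}V(p,w),\qquad
\zeta^2_T=\frac1T\sup_{w^1}\min_{p^1\in\mathcal A}\cdots\sup_{w^T}\min_{p^T\in\mathcal A}\sum_{t=1}^TV(p^t,w^t),
$$

where the second expression is subject to $\sum_{t=2}^T\|p^t-p^{t-1}\|_1\le\beta$. Thus $\zeta_T^2$ is the value of a game in which the server sees $w^t$ before choosing $p^t$.

Let $\Gamma=\sup_w\|\nabla F(w)\|$. We define the **gain** as

$$
\mathcal G=\frac{\zeta_{\rm fix}^2+K\Gamma^2}{\zeta_T^2+K\Gamma^2}\ \ge1 .
$$

To interpret it, note that $g^t$ has conditional second moment $V(p^t,w^t)/K+\|\nabla F(w^t)\|^2$. For convex $F$ and initial distance $R$ to a comparator, the usual SGD guarantee is therefore $R\sqrt{(\zeta^2/K+\Gamma^2)/T}$, with $\zeta=\zeta_{\rm fix}$ or $\zeta=\zeta_T$. The gain is the squared ratio of these two guarantees.

Without a term in $\Gamma$, the ratio can be infinite for a trivial reason. Take $F_1(w)=\log(1+e^w)$, $F_2(w)=\log(1+e^{w+1})$, and $\beta=2T$. Sampling in proportion to the derivatives is feasible and has zero variance, whereas $\zeta_{\rm fix}>0$.

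## 4 Sharp Bounds on the Gain

Each supremum below is over problem instances, with $M,d,K,T,\alpha,\beta$ fixed.

### 4.1 Smooth Clients

**Theorem 3.** Over instances satisfying Assumption 1, $\sup\mathcal G\asymp1+\rho M$. Moreover, if all client gradients have norm at most $G$, then

$$
\zeta^2_{\rm fix}-\zeta_T^2\le\frac{G^2}{T}\Big(1+\frac{\beta}{2\alpha^2}\Big).\tag{1}
$$

**Proof.** For the upper bounds, $w^t$ is chosen as a nearly worst point for the previous round's distribution. The lower bound uses disjoint bumps. See Appendix A.3. ∎

The asymptotic comparisons of Zhao et al. (2025) take $\beta=o(T)$. By (1), $\zeta_T\to\zeta_{\rm fix}$ in that regime on every fixed instance. A lasting advantage over the best fixed distribution requires a budget linear in $T$.

### 4.2 Convex Clients

For $2\le k\le\infty$, let

$$
\Phi_k(x)=\max_{j\in\mathbb N,\ 2\le j\le k}\ \frac{x^{1-1/j}}{j}.
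$$

For fixed finite $k$, this grows like $x^{1-1/k}$. Also, $\Phi_\infty(x)\asymp x/\log x$ for $x\ge2$. Our main result is the following.

**Theorem 4.** Over instances satisfying Assumptions 1 and 2,

$$
\sup\mathcal G\asymp
\begin{cases}
1+\Big(\dfrac{\rho^2\min\{M,d\}}{K}\Big)^{1/4}, & k\in\{1,2\},\\[3mm]
1+\min\Big\{\Big(\dfrac{\rho^2M}{K}\Big)^{1/3},\ \sqrt{\rho\,\Phi_k(d/K)}\Big\}, & 3\le k\le\infty .
\end{cases}
$$

The first rate is attained by binary logistic regression. It is also an upper bound for multi-class logistic regression with any number of classes.

**Proof.** The upper bounds follow from Propositions 6 and 7 below. For the lower bounds, we construct clients such that every client can have a large gradient, but only a small fraction can do so at the same point. See Appendix A.4, and Appendix A.5 for the multi-class statement. ∎

For $K=1$, $\rho=1$, $d\ge2$, and fixed $k$, the two theorems give the following rates.

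| Sample losses | Largest gain |
|---|---|
| Convex, rank 1 or 2 | $\min\{M^{1/4},d^{1/4}\}$ |
| Convex, rank 3 | $\min\{M^{1/3},d^{1/3}\}$ |
| Convex, rank $k\ge3$ | $\min\{M^{1/3},d^{\frac12-\frac1{2k}}\}$ |
| Convex | $\min\{M^{1/3},\sqrt{d/\log d}\}$ |
| Smooth | $M$ |

Rank of order $\log d$ already permits the full convex gain. Convexity also raises the budget needed for a large gain. It requires $\beta/T\gg\sqrt{K/M}$, whereas $\beta/T\gg1/M$ can suffice without convexity.

The proof also gives a guarantee for an explicit fixed distribution. Let

$$
G_m=\sup_w\|\nabla F_m(w)\|,\qquad \bar G=\frac1M\sum_mG_m,\qquad N=\sup_w\frac1M\sum_m\|\nabla F_m(w)\| .
$$

By Cauchy–Schwarz, $N^2=\sup_w\inf_pU(p,w)$. This is the worst-case second moment of ideal gradient-norm sampling.

**Corollary 5.** Under Assumptions 1 and 2, the distribution $p^{\rm IS}_m\propto G_m$ satisfies

$$
\frac{\sup_wU(p^{\rm IS},w)}{N^2}\le\frac{\bar G}{N}\lesssim\min\Big\{M^{1/3},\sqrt{d/\log(2d)}\Big\}.
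$$

For $k\le2$, the right side improves to $\min\{M,d\}^{1/4}$. Clients with $G_m=0$ are omitted from the sum defining $U$.

The proof is in Appendix A.5.

## 5 Analysis of the Sampling Game

Fix any $D>\zeta_T^2+K\Gamma^2$. By the definition of $\zeta_T^2$, some feasible deterministic server strategy satisfies $\frac1T\sum_tU(p^t,w^t)\le D$ on every sequence $w^{1:T}$. We fix this strategy, and write $U_t=U(p^t,w^t)$ and $\rho_t=\|p^t-p^{t-1}\|_1$. On every sequence,

$$
\frac1{T-1}\sum_{t=2}^TU_t\le2D,\qquad\frac1{T-1}\sum_{t=2}^T\rho_t\le2\rho .\tag{2}
$$

Playing a constant sequence against the strategy gives the first of the bounds

$$
N^2\le D,\qquad\Gamma^2\le D/K,\tag{3}
$$

and the second is immediate. Our first step reduces the game to the average Lipschitz constant.

**Proposition 6.** Under Assumption 1,

$$
\zeta_{\rm fix}^2\lesssim D+\min\big\{\bar G\sqrt{\rho D},\ \rho MD\big\}.
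$$

Our second step bounds that constant by convexity.

**Proposition 7.** Under Assumptions 1 and 2 with $k\ge2$,

$$
\bar G^2\lesssim D\big(1+\Phi_k(\min\{M,d\}/K)\big),\tag{4}
$$

$$
\rho\,\bar G^2\lesssim D\big(1+(\rho^2M/K)^{2/3}\big).\tag{5}
$$

**Proof.** We evaluate the gradients far along random rays. For (4), the direction is Gaussian, and the rank enters through a small-ball probability. For (5), the direction is a sparse signed sum of the clients' steepest directions, redrawn in every round. See Appendix A.2, and Appendix A.1 for Proposition 6. ∎

Substituting (4) and (5) into Proposition 6 and letting $D\downarrow\zeta_T^2+K\Gamma^2$ proves the upper bounds in Theorem 4. For $k\le2$, we use $\Phi_2(x)=\sqrt x/2$ and the fact that rank one implies rank two.

## 6 Conclusion

We determined the largest gain of dynamic over fixed client sampling, up to absolute constants, in terms of the number of clients, the dimension, the participation level, the movement budget, and the rank of the losses.

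These results concern heterogeneity constants and the guarantees built on them. They are not running-time lower bounds for SGD. The upper bounds for convex clients use that the supremum defining heterogeneity ranges over all of $\mathbb R^d$, and the lower bounds place no limit on the size of the local data sets. Versions localized to a trajectory, or to clients with few samples, remain open.

## Appendix A. Technical Proofs

### A.1 Proof of Proposition 6

Define

$$
q^t_m=\frac{p^t_m}2+\frac1{4M}+\frac{G_m}{4M\bar G}.
$$

Since $\alpha\le1/2$, we have $q^t\in\mathcal A$. Choose $w^1$ arbitrarily. For $t\ge2$, choose $w^t$ with $U(q^{t-1},w^t)\ge\zeta_{\rm fix}^2/2$. By (2) and Markov's inequality, some round $t\ge2$ has both $U_t\le6D$ and $\rho_t\le6\rho$.

In that round, put $b_m=\|\nabla F_m(w^t)\|/M$ and $\Delta_m=(q^t_m-q^{t-1}_m)_+$. Then $\Delta_m\le q^t_m$, $\sum_m\Delta_m=\rho_t/4$, and $U(q^t,w^t)\le2U_t$. Hence

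$$
\frac{\zeta_{\rm fix}^2}{2}\le U(q^{t-1},w^t)\le2U_t+\sum_m\frac{b_m^2\Delta_m}{q^t_mq^{t-1}_m}.
$$

Since $\Delta_m/q_m^{t-1}\le M\rho_t$, the last sum is at most $2M\rho_tU_t$. Since $b_m/q^{t-1}_m\le4\bar G$, it is also at most

$$
4\bar G\Big(\sum_m\frac{b_m^2}{q^t_m}\Big)^{1/2}\Big(\sum_m\frac{\Delta_m^2}{q^t_m}\Big)^{1/2}\le2\bar G\sqrt{2\rho_tU_t}.\qquad∎
$$

### A.2 Proof of Proposition 7

**Step 1: reduction to seminorms.** The recession function $h_m(u)=\lim_{\lambda\to\infty}F_m(\lambda u)/\lambda$ is finite and sublinear. Thus $\omega_m(u)=h_m(u)+h_m(-u)$ is a seminorm. Applying the same construction to each sample loss writes $\omega_m$ as an average of seminorms whose kernels have codimension at most $k$.

Choose a unit vector $v_m$ maximizing $\omega_m$, and let $\bar W=\frac1M\sum_m\omega_m(v_m)$. Convexity gives $\langle\nabla F_m(w),u\rangle\le h_m(u)$ for all $w,u$. Therefore $\|\nabla F_m(w)-\nabla F_m(0)\|\le\omega_m(v_m)$. Together with the $\Gamma$-Lipschitz continuity of $F$, this yields

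$$
\bar G\le N+\bar W,\qquad\frac1M\sum_m\omega_m(u)\le2\Gamma\|u\| .\tag{6}
$$

By (3), it suffices to prove (4) and (5) with $\bar W$ in place of $\bar G$.

Convexity also gives $F_m(\lambda u)-F_m(\lambda u')\le\lambda\|\nabla F_m(\lambda u)\|\,\|u-u'\|$. For $u'\ne u$, it follows that

$$
\liminf_{\lambda\to\infty}\|\nabla F_m(\lambda u)\|\ge\frac{h_m(u)-h_m(u')}{\|u-u'\|}.\tag{7}
$$

**Step 2: proof of (4).** Restrict all functions to $E={\rm span}(v_1,\dots,v_M)$, and let $z$ be standard Gaussian on $E$. Put $x=\min\{M,d\}/K$. For a seminorm $\omega$ and a unit vector $v\in E$, define

$$
Q(\omega,v)=\mathbb E\big[{\rm sign}(\langle z,v\rangle)\,\partial_v\omega(z)\big].\tag{8}
$$

Almost surely, each $h_m|_E$ is differentiable at $\pm z$. Apply (7) at these two points, with $u'$ approaching along $\pm v_m$. This gives $\frac1M\sum_m|\partial_{v_m}\omega_m(z)|\le2N$. Using (3), (6), and $\dim E\le Kx$, we obtain

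$$
\frac1M\sum_mQ(\omega_m,v_m)\le2\sqrt D,\qquad\frac1M\sum_m\mathbb E\,\omega_m(z)\le2\sqrt{Dx}.
$$

The inequalities of Lemma 8 are linear in $\omega$, so they hold for each $\omega_m$. Averaging them over $m$ gives, for all $L,\delta\ge1$,

$$
\bar W\lesssim\sqrt D\Big(\frac{\sqrt x}{L}+e^{L^2}\Big),\qquad
\bar W\lesssim\sqrt D\Big(\frac{\sqrt{x/k}}{\delta}+(C_0\delta)^{k-1}\Big),\tag{9}
$$

where the second bound is for finite $k$.

If $x\le e^4$, take $L=1$ and we are done. Otherwise, $L^2=\frac14\log x$ gives $\bar W^2\lesssim Dx/\log x$. We distinguish two cases.

- Suppose $k$ is finite and $\delta=(x/k)^{1/(2k)}/C_0\ge1$. Then (9) gives $\bar W^2\lesssim D(x/k)^{1-1/k}\lesssim D\Phi_k(x)$.
- In the remaining case, $k\gtrsim\log x$. Taking $j=\min\{k,\lceil\log x\rceil\}$ shows that $\Phi_k(x)\gtrsim x/\log x$.

This proves (4).

**Step 3: proof of (5).** Assume $\rho>0$ and fix $f\in(0,1]$. Let $\xi_1,\dots,\xi_M$ be independent, equal to $1$ and $-1$ with probability $f/2$ each, and zero otherwise. Set

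$$
u=\sum_m\xi_mv_m,\qquad u_{-m}=u-\xi_mv_m,\qquad I=\{m:\xi_m\ne0\}.
$$

Play $w^t=\lambda u^t$, where $(u^t,I^t)$ are independent copies of $(u,I)$. By Cauchy–Schwarz,

$$
\frac1M\sum_{m\in I^t}\|\nabla F_m(w^t)\|\le\Big(U_t\sum_{m\in I^t}p^t_m\Big)^{1/2}.
$$

For $t\ge2$, the set $I^t$ is independent of $p^{t-1}$, so $\mathbb E\sum_{m\in I^t}p^t_m\le f+\mathbb E\rho_t$. Take expectations, average over $t\ge2$, and use Cauchy–Schwarz and (2). We get

$$
\mathbb E\,\frac1M\sum_{m\in I}\|\nabla F_m(\lambda u)\|\le\sqrt{2D(f+2\rho)}.
$$

Now let $\lambda\to\infty$ and apply (7) with $u'=u_{-m}$. By the symmetry $\xi\mapsto-\xi$,

$$
\sqrt{2D(f+2\rho)}\ge\frac1{2M}\sum_m\mathbb E\big[\mathbf 1\{m\in I\}\,(\omega_m(u)-\omega_m(u_{-m}))\big]
\ge\frac f{2M}\sum_m\big(\omega_m(v_m)-2\,\mathbb E\,\omega_m(u_{-m})\big).
$$

The last step uses the triangle inequality and the independence of $u_{-m}$ and $\xi_m$.

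By Jensen's inequality, $\mathbb E\,\omega_m(u_{-m})\le\mathbb E\,\omega_m(u)$. Since $\mathbb E\|u\|^2=fM$, (6) gives

$$
\bar W\le4\Gamma\sqrt{fM}+\frac2f\sqrt{2D(f+2\rho)}.
$$

Take $\Lambda=\max\{1,(\rho^2M/K)^{1/3}\}$ and $f=\rho/\Lambda$. By (3), $\sqrt\rho\,\bar W\le9\Lambda\sqrt D$. ∎

### A.3 Proof of Theorem 3

The upper bound on $\mathcal G$ follows from Proposition 6.

For the lower bound, assume $\rho>0$. Let $J=\lfloor M/2\rfloor$, and let $\chi$ be smooth and supported in $(0,1)$ with $\max|\chi'|=1$. Put $F_{2j-1}(w)=-F_{2j}(w)=\chi(w_1-j)$ for $j\le J$, and let any remaining client be zero. Then $\Gamma=0$.

Averaging over the $J$ points of largest slope gives

$$
\sup_wV(p,w)\ge\frac1{JM^2}\sum_{m\le2J}\frac1{p_m}\ge\frac{4J}{M^2}.
$$

At any point, at most one pair $j$ has nonzero gradients. The server plays $(1-\rho/2)p^{\rm unif}+\frac\rho4(\mathbf e_{2j-1}+\mathbf e_{2j})$, with $j=1$ if there is no such pair. This moves at most $\rho$ per round and gives $\zeta_T^2\le8/(\rho M^2)$. Hence $\mathcal G\ge\rho J/2$.

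To prove (1), choose $w^t$ with $V(p^{t-1},w^t)\ge\zeta^2_{\rm fix}-\varepsilon$ for $t\ge2$. Since all probabilities are at least $\alpha/M$,

$$
V(p^{t-1},w^t)-V(p^t,w^t)\le\frac{G^2}{\alpha^2}\sum_m(p^t_m-p^{t-1}_m)_+=\frac{G^2}{2\alpha^2}\|p^t-p^{t-1}\|_1 .
$$

Sum over $t\ge2$, use $V(p^1,w^1)\ge0\ge\zeta_{\rm fix}^2-G^2$, and let $\varepsilon\to0$. ∎

### A.4 Proof of the Lower Bounds in Theorem 4

Write the claimed rate as $1+\Lambda$. Since $\mathcal G\ge1$, we may assume that $\Lambda$ exceeds a large absolute constant. In each case, we verify conditions (P1) and (P2) of Lemma 9.

#### Logistic regression

Let

$$
r=\lfloor\min\{M,d\}/K\rfloor-2,\qquad\gamma=r^{-1/4},\qquad J=\lceil1/(\gamma\sqrt\rho)\rceil .
$$

Since $\rho^2r\ge1$, we have $J\le r$. Split $r$ clients into $J$ groups of size at most $2r/J$. The parameter is $(w,y)\in\mathbb R^r\times\mathbb R^2$.

Let $\ell(t)=\log(1+e^t)$, $c_j=\gamma(1,-j/J)$, and $z\sim\mathcal N(0,I_r)$. For client $m$ in group $j$, define

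$$
F_m(w,y)=\tfrac12\mathbb E\,\ell\big(\langle\mathbf e_m+\gamma z,w\rangle+\langle c_{j-1},y\rangle\big)+\tfrac12\mathbb E\,\ell\big(\langle-\mathbf e_m+\gamma z,w\rangle+\langle c_j,y\rangle\big).
$$

This is the logistic loss when the signed features follow a mixture of two Gaussians.

**Condition (P1).** Fix $(w,y)$, and put $t_j=\langle c_j,y\rangle$ and $\Psi(t)=\mathbb E\,\ell'(t+\gamma\langle z,w\rangle)$. Since $0\le\ell'\le1$, the gradient of $F_m$ is within distance $3\gamma$ of

$$
\tfrac12\big[\Psi(w_m+t_{j-1})-\Psi(-w_m+t_j)\big]\,(\mathbf e_m,0).
$$

The function $\Psi$ is increasing and takes values in $[0,1]$. For $w\ne0$ it is $1/(\gamma\|w\|)$-Lipschitz, because $\int\ell''=1$ and the density of $\gamma\langle z,w\rangle$ is at most $1/(\gamma\|w\|)$. With the convention $0/0=0$,

$$
\|\nabla F_m(w,y)\|\le\underbrace{\tfrac12|\Psi(t_{j-1})-\Psi(t_j)|}_{a_m}+\underbrace{\frac{|w_m|}{\gamma\|w\|}+3\gamma}_{b_m}.
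$$

The sequence $(t_j)$ is monotone, so the differences telescope and $\frac1r\sum_ma_m\le1/J$. Also, $\frac1r\sum_mb_m^2\le2/(r\gamma^2)+18\gamma^2=20\gamma^2$.

**Condition (P2).** Take $w=0$ and $y=\lambda((j-\frac12)/J,1)$. Then $t_{j-1}=-t_j=\lambda\gamma/(2J)$. As $\lambda\to\infty$, $\partial F_m/\partial w_m\to1/2$ for every $m$ in group $j$.

**Finite data.** Since $\ell'$ is a distribution function, $z\mapsto\ell'(t+\gamma\langle z,w\rangle)$ is a mixture of indicators of half-spaces. By Lemma 10(a), we can replace the law of $z$ by an empirical measure while changing every gradient by at most $\min\{\gamma,1/8\}$, uniformly in $(w,y)$. Both conditions persist.

Lemma 9 now gives $\mathcal G\gtrsim\sqrt\rho/\gamma\asymp\Lambda$.

#### Rank at least three

Let $d_0=\lfloor d/K\rfloor$. Some integer $j$ with $3\le j\le k$ satisfies $d_0^{1-1/j}/j\gtrsim\Phi_k(d/K)$. Since rank $j$ implies rank $k$, we may rename $j$ as $k$. For a small absolute constant $\varepsilon$, set

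$$
s=\lfloor\varepsilon\Lambda^2/\rho\rfloor,\qquad J=\lfloor\Lambda/\rho\rfloor,\qquad M_0=sJ,\qquad\gamma=\frac1{16\sqrt s}.
$$

The definition of $\Lambda$ gives

$$
M_0\le M/K,\qquad s\le C\varepsilon\,d_0^{1-1/k}/k .\tag{10}
$$

**Choice of directions.** Draw $v_1,\dots,v_{M_0}$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Let $q=2(k-1)$, and define a norm on $\mathbb R^{M_0}$ by

$$
\|t\|_X=\min_{t=t'+t''}\Big\{\|t'\|_2+\sqrt{d_0/q}\;M_0^{-1/q}\|t''\|_q\Big\}.
$$

We have $\|t\|_X\le\|t\|_2$. A standard Gaussian vector $g$ satisfies $\mathbb E\|g\|_q\le\sqrt q\,M_0^{1/q}$, so $\mathbb E\|g\|_X\le\sqrt{d_0}$. By Lemma 10(b) and Markov's inequality, the following holds with probability at least $3/4$. Every unit vector $w$ admits a decomposition

$$
\langle v_m,w\rangle=t'_m+t''_m,\qquad\|t'\|_2\le C_1,\qquad\Big(\frac1{M_0}\sum_m|t''_m|^q\Big)^{1/q}\le C_1\sqrt{k/d_0}.\tag{11}
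$$

Split the indices into $J$ groups of size $s$, and let $w^{(j)}$ be the sum of the $v_m$ in group $j$. Call an index $m$ in group $j$ *good* if $\|w^{(j)}\|\le4\sqrt s$ and $\langle v_m,w^{(j)}\rangle\ge1/2$. We have

$$
\mathbb E\|w^{(j)}\|^2=s,\qquad\mathbb E(\langle v_m,w^{(j)}\rangle-1)^2=(s-1)/d_0 .
$$

By (10), an index fails to be good with probability at most $1/16+4s/d_0\le1/8$. With probability at least $3/4$, at least half of the indices are therefore good. Fix vectors for which this and (11) both hold.

**The objectives.** Let $Z$ be a $(k-1)\times d_0$ matrix with independent $\mathcal N(0,1/(k-1))$ entries, and define

$$
H_m(w)=\mathbb E\max\{\gamma\|Zw\|,\ \langle v_m,w\rangle\}.
$$

Each integrand is convex, nonnegative, positively homogeneous, and of rank at most $k$. It is almost surely differentiable at any given unit vector $w$. Using $\mathbb E[Z\mid Zw]=(Zw)w^\top$, we obtain

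$$
\nabla H_m(w)=\pi_mv_m+\gamma\kappa_mw,\qquad\pi_m=\mathbb P\big(\gamma\|Zw\|<\langle v_m,w\rangle\big),
$$

where $0\le\kappa_m\le\mathbb E\|Zw\|\le1$.

**Condition (P1).** The Chernoff bound for the chi-squared distribution gives $\mathbb P(\|Zw\|\le t)\le(\sqrt e\,t)^{k-1}$. Since $k\ge3$, we have $\min\{1,x^{k-1}\}\le x^2$ for $x\ge0$. Using (11) and $|t'_m+t''_m|\le2\max\{|t'_m|,|t''_m|\}$,

$$
\|\nabla H_m(w)\|\le\pi_m+\gamma\le\underbrace{(4t'_m/\gamma)^2}_{a_m}+\underbrace{|4t''_m/\gamma|^{k-1}+\gamma}_{b_m}.
$$

Here $\frac1{M_0}\sum_ma_m\lesssim s/M_0=1/J$. If $\varepsilon$ is small enough, (10) and (11) also give

$$
\frac1{M_0}\sum_m|4t''_m/\gamma|^{2(k-1)}\le\Big(\frac{C_2sk}{d_0}\Big)^{k-1}\le d_0^{-(k-1)/k}\le\frac1s\lesssim\gamma^2 .
$$

By homogeneity, (P1) holds at every $w\ne0$.

**Condition (P2).** For a good index $m$ in group $j$, we have $\langle v_m,w^{(j)}\rangle/\|w^{(j)}\|\ge2\gamma$. Markov's inequality gives $\pi_m\ge3/4$ in this direction. Hence $\|\nabla H_m(w^{(j)})\|\ge3/4-\gamma$.

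**Finite data and smoothness.** Replace the expectation by an average over independent copies of $Z$. Almost surely, these averages converge to $H_m$ on a countable dense set, and hence everywhere by convexity. The gradient $\nabla H_m$ is continuous away from the origin. By Lemma 10(c), compactness of the sphere, and homogeneity, some finite average has all its subgradients within $\gamma$ of $\nabla H_m$ at every nonzero point.

Convolve each sample loss with one smooth, compactly supported probability density. This preserves convexity, nonnegativity, and rank, and it ensures Assumption 1. Condition (P1) is preserved under averaging by Jensen's inequality. At $\lambda w^{(j)}$, the new gradient is within $\gamma+o(1)$ of $\nabla H_m(w^{(j)})$ as $\lambda\to\infty$, so (P2) holds as well.

Lemma 9 gives $\mathcal G\gtrsim\min\{\rho J,s/J\}\asymp\Lambda$. ∎

### A.5 Multi-class Logistic Regression and Proof of Corollary 5

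In multi-class logistic regression, the parameter is a matrix $B$ with the Frobenius norm. A sample with feature vector $x$ contributes the seminorm

$$
\omega(B)=\max_c(Bx)_c-\min_c(Bx)_c\le\sqrt2\,\|Bx\| .
$$

Consider the isometric embedding $\iota(u)=(\mathbf e_1-\mathbf e_2)u^\top/\sqrt2$. On its range, $\omega(\iota(u))=\sqrt2|\langle u,x\rangle|$ has rank one. For a standard Gaussian vector $\xi$, we have $\|Bx\|=\sqrt{\pi/2}\,\mathbb E|\langle B^\top\xi,x\rangle|$. Averaging over the samples of client $m$ gives

$$
\omega_m(B)\le\sqrt{\pi/2}\;\mathbb E\,\omega_m(\iota(B^\top\xi))\le\sqrt{\pi/2}\;\|B\|_F\max_{\|u\|=1}\omega_m(\iota(u)).
$$

We may thus choose every $v_m$ in the range of $\iota$, losing a factor of $\sqrt{\pi/2}$ in the first inequality of (6). Step 2 of Appendix A.2 then applies with $k=2$. This proves the multi-class statement of Theorem 4.

For Corollary 5, the bound $\|\nabla F_m(w)\|\le G_m$ gives $U(p^{\rm IS},w)\le\bar GN$. Now take $K=1$, $\alpha=1/2$, and $\beta=2T$. The server can mix uniform and gradient-norm sampling equally, so $\zeta_T^2\le2N^2$. Since $\Gamma\le N$, Proposition 7 applies with $D=4N^2$ and $\rho=1$. ∎

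## Appendix B. Useful Lemmas

**Lemma 8.** Let $z$ be standard Gaussian on a Euclidean space, $\omega$ a seminorm, and $v$ a unit vector. Put $\mu=\mathbb E\,\omega(z)$ and $Q=Q(\omega,v)$ as in (8). Then $Q\ge0$, and the following hold.

(a) For $L\ge1$, $\ \omega(v)\le2\mu/L+Ce^{L^2}Q$.

(b) If $\ker\omega$ has codimension at most $k$, where $2\le k<\infty$, then for $\delta\ge1$,

$$
\omega(v)\le\frac{\mu}{\delta\sqrt k}+(C_0\delta)^{k-1}Q .
$$

**Proof.** For vectors $x,u$, the function $\varphi(t)=\omega(x+tu)$ is convex. For $t>0$, both $\varphi'(t)$ and $-\varphi'(-t)$ are at least $\omega(u)-2\omega(x)/t$, by comparison with the chords from zero. Their sum is nonnegative. Thus, wherever the derivatives exist,

$$
\tfrac12\big(\varphi'(t)-\varphi'(-t)\big)\ge\big(\omega(u)-2\omega(x)/t\big)_+ .\tag{12}
$$

We also use that a standard normal $\tau$ satisfies $\mathbb P(|\tau|\ge L)\gtrsim e^{-L^2}$.

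For (a), write $z=x+\tau v$ with $x\perp v$. Jensen's inequality gives $\mathbb E\,\omega(x)\le\mu$. Pairing $\tau$ with $-\tau$ and applying (12) with $u=v$, we get $Q\ge0$ and

$$
Q\ge\mathbb P(|\tau|\ge L)\,\big(\omega(v)-2\mu/L\big).
$$

For (b), we may assume $\omega(v)>\mu/(\delta\sqrt k)$. Let $P$ be the orthogonal projection onto $(\ker\omega)^\perp$. Write $Pv=\theta u$ with $\|u\|=1$ and $0<\theta\le1$, and write $Pz=x+\tau u$ with $x\perp u$. Then $x$ is standard Gaussian in dimension at most $k-1$, and

$$
\omega(v)=\theta\omega(u),\qquad\partial_v\omega(z)=\theta\varphi'(\tau),\qquad\langle z,v\rangle=\theta\tau+\sqrt{1-\theta^2}\,\xi,
$$

where $\xi$ is a standard normal variable independent of $(x,\tau)$.

The conditional mean of ${\rm sign}\langle z,v\rangle$ given $(x,\tau)$ is an odd function of $\tau$. For $\tau>0$ it is at least $\mathbb P_\xi(|\xi|\le\theta\tau)$, which is $\gtrsim\theta$ when $\tau\ge1$. Pair $\tau$ with $-\tau$ again and apply (12). This gives

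$$
Q\gtrsim\theta^2\omega(u)\;\mathbb P\big(|\tau|\ge\sqrt k\big)\;\mathbb P\big(\omega(x)\le\sqrt k\,\omega(u)/4\big).
$$

By Jensen's and Markov's inequalities, $\mathbb P(\omega(x)\le2\mu)\ge1/2$. A change of variables in the Gaussian integral then gives $\mathbb P(\omega(x)\le2\eta\mu)\ge\eta^{k-1}/2$ for $0<\eta\le1$. Put $y=\sqrt k\,\omega(u)/\mu$ and take $\eta=\min\{1,y\}/8$. We obtain

$$
Q\gtrsim(8e)^{-k}\,\theta\min\{1,y\}^{k-1}\,\omega(v).
$$

Our assumption says that $\theta y>1/\delta$.

- If $y\le1$, then $\theta y^{k-1}\ge(\theta y)^{k-1}\ge\delta^{1-k}$, because $k\ge2$.
- If $y>1$, we use $\mu\ge\mathbb E|\tau|\,\omega(u)$, which gives $y\le2\sqrt k$. Hence $\theta\ge\delta^{1-k}/(2\sqrt k)$.

In both cases, $Q\ge(C_0\delta)^{1-k}\omega(v)$ for a large enough absolute constant $C_0$. ∎

**Lemma 9.** Let $\rho,\gamma>0$ and $J\in\mathbb N$. Consider $M_0\le M/K$ clients on $\mathbb R^{d_0}$, with $d_0\le d/K$, that satisfy Assumption 1 and the following conditions.

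(P1) For every $w$, there are $a_m,b_m\ge0$ such that

$$
\|\nabla F_m(w)\|\le a_m+b_m,\qquad\frac1{M_0}\sum_ma_m\lesssim\frac1J,\qquad\frac1{M_0}\sum_mb_m^2\lesssim\gamma^2 .
$$

(P2) There are points $w^{(1)},\dots,w^{(J)}$ such that at least half of the clients satisfy $\max_j\|\nabla F_m(w^{(j)})\|\ge1/4$.

Then there is an instance with $M$ clients on $\mathbb R^d$, built from copies of these losses and constants, for which

$$
\mathcal G\gtrsim\min\{\rho J,\ 1/(J\gamma^2)\}.
$$

**Proof.** Place $K$ copies of the system on disjoint blocks of coordinates. Call these $n=KM_0$ clients active, and give the others constant losses. In logistic regression, this means zero features. Let $\nu=n/M$.

For each $j$, let $\mathbf w^{(j)}$ equal $w^{(j)}$ in every block. Let $I$ be the set of active clients that satisfy (P2), so that $|I|\ge n/2$. For any $p$,

$$
\frac1J\sum_jU(p,\mathbf w^{(j)})\ge\frac1{16JM^2}\sum_{m\in I}\frac1{p_m}\ge\frac{\nu^2}{64J}.
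$$

Hence $\zeta^2_{\rm fix}+K\Gamma^2\gtrsim\nu^2/J$.

The blocks are orthogonal, so (P1) gives

$$
K\Gamma^2\lesssim K^2(M_0/M)^2(J^{-2}+\gamma^2)=\nu^2(J^{-2}+\gamma^2).
$$

Given $w^t$, apply (P1) in each block, enlarging the $a_m$ slightly so that they are positive. The server assigns $1/(2M)$ to each inactive client and

$$
p^t_m=\frac1{2M}+\frac{1-\rho/2}{2n}+\frac\rho4\cdot\frac{a_m}{\sum_ia_i}
$$

to each active client. This distribution lies in $\mathcal A$ and moves at most $\rho/2$ per round. It satisfies

$$
U(p^t,w^t)\le\frac2{M^2}\Big[\frac4\rho\Big(\sum_ma_m\Big)^2+4n\sum_mb_m^2\Big]\lesssim\nu^2\Big(\frac1{\rho J^2}+\gamma^2\Big).
$$

The same bound therefore holds for $\zeta_T^2+K\Gamma^2$. Taking the ratio completes the proof. ∎

**Lemma 10 (known results).**

(a) *Uniform law of large numbers* (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6). Let $z$ be an integrable random vector. The empirical means of $\mathbf 1\{z\in H\}$ and $z\mathbf 1\{z\in H\}$ over independent copies converge almost surely to their expectations, uniformly over half-spaces $H$.

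(b) *Chevet's inequality for sub-Gaussian matrices* (Vershynin, 2018, Theorem 8.7.1). Let $A$ be an $n\times d$ matrix of independent uniform signs, $g\sim\mathcal N(0,I_n)$, and $\|\cdot\|_X\le\|\cdot\|_2$ a norm on $\mathbb R^n$. Then $\mathbb E\sup_{\|w\|=1}\|Aw\|_X\lesssim\sqrt d+\mathbb E\|g\|_X$.

(c) *Convergence of subgradients* (Rockafellar, 1970, Theorem 24.5). Suppose finite convex functions $f_i$ converge pointwise to a finite function $f$ on $\mathbb R^d$, $x_i\to x$, and $f$ is differentiable at $x$. Then any subgradients of $f_i$ at $x_i$ converge to $\nabla f(x)$.
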